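\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,framed,enumitem}
\usepackage[colorlinks=true,linkcolor=black,citecolor=teal]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}[1]{\mathbf 1(#1)}
\newcommand{\eps}{\varepsilon}
\newcommand{\as}{\alpha^{\star}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\gt}{g^{\mathrm{target}}}
\newcommand{\go}{g^{\mathrm{output}}}
\newcommand{\lp}{\ell^{\mathrm{precision}}}
\newcommand{\lr}{\ell^{\mathrm{recall}}}
\newcommand{\ls}{\ell^{\mathrm{scalar}}}
\newcommand{\tl}{\tilde\ell}
\allowdisplaybreaks

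\title{Precision and Recall Learning of VC Classes:\\ The Optimal Approximation Factor and Its Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor that returns a set of labels is judged by its \emph{precision} and its \emph{recall}, even when its training data shows only one correct label per input. Cohen, Mansour, Moran and Shao formulated a PAC model for this situation. For a finite class $\cH$, their agnostic guarantee is $5$ times the best loss in the class, plus $\eps$, from $O(\log|\cH|/\eps^2)$ examples, and they left infinite classes open. We determine what can be guaranteed in terms of the VC dimension $d$, with no bound on the size of the class or of the label sets. The optimal approximation factor is exactly
\[
\as=\frac{9+4\sqrt2}{7}\approx 2.094 .
\]
For every $\eta\in[0,1]$, the factor $\as+\eta$ is achieved with $\widetilde O\bigl(d/(\eps(\eps+\eta))\bigr)$ examples. Thus $\widetilde O(d/\eps^2)$ examples give the optimal factor, and $\widetilde O(d/\eps)$ examples already give the factor $2.1$. The whole trade-off is tight up to logarithmic factors once $d\ge 4\log_2(1/\eps)$. For a class of VC dimension one, no sample size gives a factor below $\as$.
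\end{abstract}

\section{Introduction}

Many prediction tasks ask for a set: the topics of an article, the products that suit a customer, the documents that answer a query. Such a prediction can go wrong in two ways. It can contain wrong items, which costs \emph{precision}, and it can omit right ones, which costs \emph{recall}. Training data usually speaks to the second kind of error only. A purchase shows that one product suited the customer, and says nothing about the rest of the catalogue.

Cohen, Mansour, Moran and Shao~\cite{CMMS24} model this by revealing, for each random input, one uniformly random element of its true label set. They study the \emph{scalar loss}, the average of the precision and recall losses. For a finite class $\cH$ that contains the target, they obtain loss $\eps$ from $O(\log(|\cH|/\delta)/\eps)$ examples. For an arbitrary target, their Theorem~4 gives loss $5\,\opt+\eps$ from $O(\log(|\cH|/\delta)/\eps^2)$ examples, where $\opt$ is the best loss in $\cH$. They also show that no factor below $1.05$ is possible.

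These bounds say nothing about infinite classes, such as the rules that threshold a linear score of the input and the label, and \cite{CMMS24} leaves that case open. In classification one would replace $\log|\cH|$ by the VC dimension through uniform convergence. Here that route is closed. Precision depends on the \emph{sizes} of the predicted sets, and even in a class of VC dimension one the sizes on the training inputs say nothing about the sizes elsewhere (Example~\ref{ex:tags}). We show that VC classes are learnable nonetheless, and we find the best approximation factor and the number of examples it requires.

\paragraph{Our Contributions}
\begin{itemize}
\item \textbf{The Optimal Factor:} Every class of finite VC dimension is agnostically learnable with factor $\as=(9+4\sqrt2)/7$. A class of VC dimension one shows that this constant cannot be lowered, even by randomized improper learners.
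\item \textbf{The Sample Complexity:} The factor $\as+\eta$ needs only $\widetilde O(d/(\eps(\eps+\eta)))$ examples. Compared with the agnostic theorem of \cite{CMMS24}, we can therefore replace $5$ by $2.1$, $\log|\cH|$ by $d$, and $1/\eps^2$ by $1/\eps$ all at once, up to logarithmic factors. We prove a matching lower bound for every $\eta\in[0,1]$ when $d\ge4\log_2(1/\eps)$.
\item \textbf{Finite Classes and the Pareto Loss:} For finite classes, a short additional argument gives a proper learner with factor $3+\eta$, the same trade-off, and no extra logarithms. It also extends the Pareto guarantee of \cite{CMMS24} to VC classes.
\end{itemize}

\paragraph{Related Work}
The closest work is \cite{CMMS24}. Besides the model, we take two ideas from it: controlling precision by comparing output sizes, and proving lower bounds with random targets on inputs that never repeat. The same authors later studied online learning of a single set, where the learner also receives precision feedback, and characterized learnability there by the VC dimension~\cite{CMMS26}. That problem has no inputs to generalize over. Hanneke et al.~\cite{HMPSW26} study learning from one correct label when the learner has to return just one correct label. For binary classification from positive examples, see~\cite{BMMZ26} and the references there.

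Optimal approximation factors have been studied extensively in density estimation. For finite classes in total variation, the factor is $3$ for proper learners and $2$ for improper ones~\cite{Yat85,BKM19}, and the latter is attained with optimal sample size~\cite{KST26}. The use of minimax duality to find such a factor appears in~\cite{BKM19}.

Several of our tools are borrowed. Building one candidate for each labeling of a sample follows Hopkins et al.~\cite{HKLM22}, and treating the test input symmetrically with the sample follows Haussler, Littlestone and Warmuth~\cite{HLW94}. Our weight update is an instance of exploration by optimization~\cite{LS20,LG21}, in the Hellinger form of Foster et al.~\cite{FRSS22}. Ranking sets by squared recall over size is the criterion of Lee and Liu~\cite{LL03}. Hypotheses that carry private labels come from multiclass learning~\cite{DSBS15}. The main new ingredients are a game that controls output sizes without uniform convergence (Lemma~\ref{lem:game}), the sharp inequality that yields $\as$ (Lemma~\ref{lem:key}), and the matching lower bounds.

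\section{Model}

We work in the model of \cite{CMMS24}. To avoid questions of measurability, the input space $\cX$ and the label space $\cY$ are countable. A hypothesis $g$ assigns to each $x\in\cX$ a finite set $g(x)\subseteq\cY$, of any size. The target $\gt$ is an arbitrary hypothesis with nonempty values. An example is a pair $(x,v)$ with $x\sim\cD$ and $v\sim\Unif(\gt(x))$. The learner knows neither $\cD$ nor $\gt$. It receives IID examples, may use randomness, and returns a single hypothesis $\go$. The losses are
\[
\lp(g)=\E_{x\sim\cD}\frac{|g(x)\setminus\gt(x)|}{|g(x)|},\qquad
\lr(g)=\E_{x\sim\cD}\frac{|\gt(x)\setminus g(x)|}{|\gt(x)|},
\]
where an empty prediction has precision loss $0$. We identify $g$ with its graph $\{(x,v):v\in g(x)\}$. The \emph{VC dimension} of a class $\cH$ is that of the resulting family of subsets of $\cX\times\cY$. It is at most $\log_2|\cH|$. For the rules $g_\theta(x)=\{v:\langle\theta,\phi(x,v)\rangle\ge0\}$ with $\theta\in\mathbb R^d$ it is at most $d$, however large the finite label space is.

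\paragraph{Scalar-Loss Objective}
Let $\ls=(\lp+\lr)/2$ and $\opt=\inf_{g\in\cH}\ls(g)$. A factor $\alpha$ is \emph{achievable} for $\cH$ if, for all $\eps,\delta>0$, some learner and some sample size guarantee $\ls(\go)\le\alpha\cdot\opt+\eps$ with probability at least $1-\delta$, for all $\cD$ and $\gt$. The learner is \emph{proper} if $\go\in\cH$.

\paragraph{Pareto-Loss Objective}
We write $(p,r)\Rightarrow(p',r')$ if a learner that is told that some member of $\cH$ has precision and recall losses at most $p$ and $r$ can reach losses at most $p'+\eps$ and $r'+\eps$, with probability at least $1-\delta$.

\begin{framed}
\centering
\textbf{Which factors are achievable for all classes of VC dimension $d$,\\ and how many examples does each factor require?}
\end{framed}

\begin{example}\label{ex:tags}
Let $\cD$ be uniform on $[n]$. Give each $S\subseteq[n]$ its own large set $B_S$ of nonzero labels, disjoint from all the others. Let $g_S(x)=\{0\}\cup B_S$ for $x\in S$, and $g_S(x)=\{0\}$ otherwise. This class has VC dimension one. Suppose the target is $g_\emptyset$, the sample is much smaller than $n$, and $S$ is the set of unseen inputs. Then $g_S$ equals the target on every training input, yet its precision loss is nearly $1$. Neither the likelihood nor the surrogate loss of \cite{CMMS24} separates the two.
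\end{example}

\section{Main Results}

\paragraph{The Upper Bound}
Throughout, $\as=(9+4\sqrt2)/7$ and $d\ge1$ is an integer.

\begin{theorem}\label{thm:main}
Let $\cH$ have VC dimension at most $d$, let $\eta\in[0,1]$, and let $\eps,\delta\in(0,1/2]$. There is an algorithm that uses
\[
O\left(\frac{\bigl(d\log(1/\eps)+\log(1/\delta)\bigr)\log(1/\delta)}{\eps(\eps+\eta)}\right)
\]
examples and, for every $\cD$ and $\gt$, with probability at least $1-\delta$ returns a hypothesis with
\[
\ls(\go)\le(\as+\eta)\cdot\opt+\eps .
\]
\end{theorem}

In the realizable setting, the choice $\eta=1$ makes both losses at most $\eps$ with $\widetilde O(d/\eps)$ examples. The algorithm is improper, but on each input it predicts the set that some member of $\cH$ predicts there.

\paragraph{The Lower Bounds}
Neither the factor nor the trade-off can be improved. Both of the next theorems allow randomized improper algorithms, and the expectations are over the training set and the algorithm.

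\begin{theorem}\label{thm:factor}
There is a class of VC dimension one such that, for every $\alpha\in[0,\as)$, every sample size and every algorithm, some $\cD$ and $\gt$ satisfy
\[
\E\bigl[\ls(\go)\bigr]\ge\alpha\cdot\opt+\frac{\as-\alpha}{5}.
\]
\end{theorem}

\begin{theorem}\label{thm:samples}
For every $d$ there is a class of VC dimension at most $d$ with the following property. Let $\eta\in[0,1]$ and $2^{-d/4}\le\eps\le1/60$. For every algorithm that uses at most $d/(18000\,\eps(\eps+\eta))$ examples, some $\cD$ and $\gt$ satisfy
\[
\E\bigl[\ls(\go)\bigr]\ge(\as+\eta)\cdot\opt+4\eps .
\]
\end{theorem}

Since $\ls\le1$, a guarantee with parameters $\eps,\delta$ bounds the expected excess by $\eps+\delta$. Hence $\as$ is the least factor achievable for all VC classes. For $\delta=\eps$, the sample size in Theorem~\ref{thm:main} is optimal up to a factor $O(\log^2(1/\eps))$ in the range of Theorem~\ref{thm:samples}.

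\paragraph{Finite Classes and the Pareto Loss}
Part (i) below contains the realizable and the agnostic scalar-loss theorems of \cite{CMMS24} with no loss in logarithms. Part (ii) should be compared with their $(p,r)\Rightarrow(5(p+r),r)$ for finite classes.\footnote{The proof of the factor $5$ in \cite{CMMS24} applies the triangle inequality to the sum of the two losses. That inequality fails for the sets $\{1\},\{1,2\},\{2\}$. We do not use their proof, and Theorem~\ref{thm:finite} recovers their statement.}

\begin{theorem}\label{thm:finite}
Let $\eta\in[0,1]$ and $\eps,\delta\in(0,1/2]$.
\begin{enumerate}[label=(\roman*)]
\item For finite $\cH$, a proper algorithm achieves $\ls(\go)\le(3+\eta)\cdot\opt+\eps$ with probability at least $1-\delta$ from $O\bigl(\log(|\cH|/\delta)/(\eps(\eps+\eta))\bigr)$ examples.
\item For $\cH$ of VC dimension at most $d$, we have $(p,r)\Rightarrow(2p+3r,r)$ with $\widetilde O(d/\eps^2)$ examples.
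\end{enumerate}
\end{theorem}

\section{Proof Overview}

\paragraph{Competing with a Smaller Loss}
A prediction that is larger than the true set must contain wrong labels. We charge the hypotheses of $\cH$ only for this part of their precision loss, together with their recall loss. The resulting surrogate $\tl$ can only decrease when a set gets smaller or its recall gets higher. The learner is still charged its full loss.

\paragraph{From a VC Class to a Finite Class}
Group the hypotheses by which training examples they contain. There are few groups, and members of a group cover nearly the same correct labels, but their sizes are arbitrary. Suppose a competitor and $k$ further members are drawn independently from one distribution on a group. On any input, the competitor is strictly smaller than all the others with probability at most $1/(k+1)$. By the minimax theorem, the rule ``predict the smallest of $k$ random members'' can then be made to compete with every member of the group. This gives one candidate per group.

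\paragraph{Where the Constant Comes From}
Suppose the observed label falls in a small set with probability $f$, and in a much larger set otherwise. There are two explanations. The small set may be right, except on a $1-f$ fraction of inputs where the target is huge. Or the large set may be right, except on an $f$ fraction of inputs where the target is a single label. In the first case, a hypothesis can keep its precision on the exceptional inputs by using private labels that the learner never sees. Balancing the two explanations gives the ratio
\[
\frac{2f^2-3f+2}{4f^2-5f+2},
\]
which equals $\as$ at $f=2-\sqrt2$. Lemma~\ref{lem:key} shows that no configuration, with any number of sizes, is worse.

\paragraph{From One Input to a Hypothesis}
If the possible explanations at an input induce nearly the same law on labels, Lemma~\ref{lem:key} supplies a good prediction. Otherwise the label is informative, which can happen only a limited number of times. A multiplicative weights algorithm turns this into a randomized prediction for each input. On inputs of small probability we fix these random choices independently, and the loss concentrates. Inputs of large probability appear many times in the sample, and there a deterministic rule achieves a factor below $\as$.

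\section{Algorithms and Proofs}

\paragraph{Notations}
Let $z_+=\max(z,0)$, and let $n_A=\max(|A|,1)$ for a finite set $A$. For a nonempty finite set $T$, let $\ell(A,T)\in[0,2]$ be the \emph{sum} of the precision and recall losses of $A$ against $T$, and let
\[
R(A,T)=\frac{|A\cap T|}{|T|},\qquad r(A,T)=1-R(A,T),\qquad b(A,T)=\Bigl(1-\frac{|T|}{n_A}\Bigr)_+,\qquad \tl=r+b .
\]
We drop $T$ when it is clear. For a hypothesis $g$, the symbols $\ell(g),r(g),b(g),\tl(g)$ denote expectations over $x\sim\cD$ with $A=g(x)$ and $T=\gt(x)$. Thus $\ell(g)=2\ls(g)$. For $W\subseteq\cX$, the symbols $\ell_W,\tl_W$ denote the same expectations with the integrand multiplied by $\ind{x\in W}$. Finally,
\[
\omega(g,g')=\E_{x\sim\cD}\bigl(1-n_{g'(x)}/n_{g(x)}\bigr)_+ .
\]

\begin{lemma}\label{lem:basic}
For all finite sets $A,G$, nonempty finite $T$, and hypotheses $g,g'$:
\begin{enumerate}[label=(\alph*)]
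\item $1\ge R(A)|T|/n_A\ge(n_G/n_A)\bigl(R(A)-b(G)\bigr)$;
\item $\tl(A)\le\ell(A)\le2-R(A)-R(A)|T|/n_A\le2r(A)+b(A)$;
\item $b(g)\le b(g')+\omega(g,g')$;
\item $\omega(g,g')\le b(g)+r(g')$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), use $R(A)|T|=|A\cap T|\le n_A$, then $|T|\ge n_G(1-b(G))$ and $R(A)\le1$. For (b), the precision of $A$ is at most $\min(1,|T|/n_A)$ and at least $|A\cap T|/n_A$. The last inequality of (b) is (a) with $G=A$. For (c), we have $1-b(A)\ge(1-b(G))\min(1,n_G/n_A)$, so $b(A)\le b(G)+(1-n_G/n_A)_+$. For (d), part (a) gives $1-n_A/n_G\le b(G)+r(A)$.
\end{proof}

In the upper bounds, $\gamma\in(0,1]$ is a slack parameter, $\delta\le1/2$, and all hidden constants are absolute. We use the following consequence of Bernstein's inequality. If $X$ has finite mean and is a sum of countably many independent variables in $[0,\tau]$, then with probability at least $1-\delta$,
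\begin{equation}\label{eq:chernoff}
X\le(1+\gamma)\E X+\xi\quad\text{and}\quad \E X\le(1+\gamma)X+\xi,\qquad\text{where }\xi=O\bigl(\tau\ln(1/\delta)/\gamma\bigr).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

The algorithm has three components. We state their guarantees, deduce the theorem, and prove the guarantees in the subsections that follow.

\begin{lemma}[Candidates]\label{lem:candidates}
Let $n\ge d$. From $2n\lceil\log_2(1/\delta)\rceil$ examples one can construct a class $\cC$ of at most $(2en/d)^d\lceil\log_2(1/\delta)\rceil$ hypotheses such that, for each fixed $g^*\in\cH$, with probability at least $1-\delta$ some $c^*\in\cC$ satisfies
\[
\bigl(r(c^*)-r(g^*)\bigr)_++\bigl(b(c^*)-b(g^*)\bigr)_+\le\gamma\,\tl(g^*)+O\Bigl(\frac{d\ln(2en/d)}{\gamma n}\Bigr).
\]
\end{lemma}

In the next two lemmas, the learner is given a class $\cC$ of $N$ hypotheses, a set $W\subseteq\cX$, and $m$ fresh examples. The hypothesis $c^*\in\cC$ is fixed and unknown.

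\begin{lemma}[Light inputs]\label{lem:light}
If $\cD(x)\le\tau$ for all $x\in W$, one can find $g$ such that, with probability at least $1-2\delta$,
\[
\ell_W(g)\le\as(1+\gamma)^3\,\tl_W(c^*)+O\Bigl(\frac{\ln(N/\delta)}{\gamma m}+\frac{\tau\ln(1/\delta)}{\gamma}\Bigr).
\]
\end{lemma}

\begin{lemma}[Heavy inputs]\label{lem:heavy}
Let $\kappa=10^{-3}$. Given estimates of $R(c(x),\gt(x))$ with error at most $\kappa^2$ for all $x\in W$ and $c\in\cC$, one can find $g$ such that, with probability at least $1-\delta$,
\[
\ell_W(g)\le\as\,\tl_W(c^*)+O\bigl(\ln(N/\delta)/m\bigr).
\]
\end{lemma}

\begin{framed}
\noindent\textbf{Algorithm:} Each step uses fresh examples.
\begin{enumerate}
\item Construct $\cC$ by Lemma~\ref{lem:candidates}. Let $N=|\cC|$ and $q=\lceil\kappa^{-4}\ln(2mN/\delta)\rceil$.
\item Draw $m$ examples. Call an input \emph{heavy} if it appears at least $q$ times, and \emph{light} otherwise. At each heavy input, estimate the recall of every candidate from the first $q$ labels.
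\item Define $\go$ on the light inputs by Lemma~\ref{lem:light}, and on the heavy inputs by Lemma~\ref{lem:heavy}.
\end{enumerate}
\end{framed}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a large absolute constant $K$, set
\[
\gamma=\frac{\eps+\eta}{40},\qquad n=\Bigl\lceil\frac{Kd\ln(1/\eps)}{\gamma\eps}\Bigr\rceil,\qquad
m=\Bigl\lceil\frac{K\bigl(d\ln(1/\eps)+\ln(1/\delta)\bigr)\ln(1/\delta)}{\gamma\eps}\Bigr\rceil .
\]
The total number of examples is as claimed. Fix $g^*\in\cH$ with $\ls(g^*)\le\opt+\eps/12$. Condition on the outcome of Step 1, and let $c^*$ be given by Lemma~\ref{lem:candidates}.

At most $m$ inputs have probability above $\tau=2q/m$. By the Chernoff bound, each of them is light with probability at most $e^{-q/4}\le\delta/m$. Given the inputs drawn in Step 2, Hoeffding's inequality shows that each of the at most $mN$ estimates errs by more than $\kappa^2$ with probability at most $\delta/(mN)$. So the assumptions of Lemmas~\ref{lem:light} and~\ref{lem:heavy} hold with probability at least $1-2\delta$. Adding their bounds and using $\tl\le\ell$, we get, with probability at least $1-6\delta$ overall,
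\[
\ell(\go)\le\as(1+\gamma)^4\ell(g^*)+O\Bigl(\frac{d\ln(2en/d)}{\gamma n}+\frac{\ln(mN/\delta)\ln(1/\delta)}{\gamma m}\Bigr).
\]
Since $\gamma\ge\eps/40$, we have $\ln(2en/d)=O(\ln(K/\eps))$ and $\ln(mN/\delta)=O(d\ln(K/\eps)+\ln(1/\delta))$. The error term is therefore $O(\eps\ln K/K)$, which is at most $\eps/2$ for large $K$. Since $\gamma\le1/20$, we also have $\as(1+\gamma)^4\le\as+10\gamma$. Hence
\[
\ls(\go)\le\Bigl(\as+\frac{\eta+\eps}{4}\Bigr)\ls(g^*)+\frac\eps4\le(\as+\eta)\,\opt+\eps .
\]
Replacing $\delta$ by $\delta/6$ completes the proof.
\end{proof}

\subsection{Reduction to a Finite Class}

Let $k=\lceil2/\gamma\rceil$. For a tuple $\mathbf g=(g_1,\dots,g_k)$, let $c_{\mathbf g}(x)$ be the first of the sets $g_j(x)$ that minimizes $n_{g_j(x)}$. For positive integers $a,s$, define
\[
\psi(a,s)=\Bigl(1-\frac sa\Bigr)_+-\frac1k\Bigl(1-\frac as\Bigr)_+ .
\]

\begin{lemma}\label{lem:game}
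For every nonempty class $\cP$ and every multiset $X$ of $n$ inputs, there is a finitely supported distribution $\pi(\cP,X)$ on $\cP^k$ such that
\[
\E_{\mathbf g\sim\pi(\cP,X)}\sum_{x\in X}\psi\bigl(n_{c_{\mathbf g}(x)},n_{g(x)}\bigr)\le0\qquad\text{for all }g\in\cP .
\]
\end{lemma}
\begin{proof}
By Dickson's lemma, the set of vectors $(n_{g(x)})_{x\in X}\in\mathbb N^n$, for $g\in\cP$, has finitely many coordinatewise minimal elements. Let $\cP_0$ contain one hypothesis for each. As $\psi$ is nonincreasing in $s$, it suffices to treat $g\in\cP_0$. By the minimax theorem for finite games, it then suffices to answer each distribution $\nu$ of $g\in\cP_0$ by a distribution on $\cP_0^k$ with nonpositive expected payoff. We answer with $\nu^k$.

Fix $x$. The sizes of $g,g_1,\dots,g_k$ at $x$ are IID. Condition on their sorted values $s_{(1)}\le s_{(2)}\le\cdots$, break ties at random, and put $\Gamma=1-s_{(1)}/s_{(2)}$. With probability $1/(k+1)$ the hypothesis $g$ comes first, and then $\psi=\Gamma$. Otherwise $n_{c_{\mathbf g}(x)}=s_{(1)}$ and $n_{g(x)}\ge s_{(2)}$, so $\psi\le-\Gamma/k$. The expectation is at most $0$.
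\end{proof}

For each pair $(\cP,X)$, fix such a distribution and a way to sample from it with a seed in $[0,1]$.

\begin{framed}
\noindent\textbf{Algorithm (candidates):} Repeat $\lceil\log_2(1/\delta)\rceil$ times, independently.
\begin{enumerate}
\item Draw examples $z_1,\dots,z_n$. Partition $\cH$ according to which of them a hypothesis contains.
\item Draw examples $z_i'=(x_i',v_i')$ for $i<n$, and one uniform seed.
\item For each part $\cP$, add the following hypothesis to $\cC$. On input $x$, it uses the seed to sample $\mathbf g$ from $\pi(\cP,\{x_1',\dots,x_{n-1}',x\})$ and returns $c_{\mathbf g}(x)$.
\end{enumerate}
\end{framed}

\begin{proof}[Proof of Lemma~\ref{lem:candidates}]
By Sauer's lemma, $\cH$ has at most $\Pi=(2en/d)^d$ traces on any $2n$ points, which bounds $|\cC|$. Consider one repetition. Let $\cP$ be the part containing $g^*$, and let $c$ be its candidate. Let $z_n'=(x_n',v_n')$ be an independent test example, and set
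\[
D=\max_{g\in\cP}\bigl|\{i\le n:z_i'\in g^*\setminus g\}\bigr| .
\]
Swap each pair $z_i,z_i'$ with probability $1/2$. For a fixed trace of $g$ on the $2n$ points, the probability that $g^*\setminus g$ contains no $z_i$ and at least $t$ of the $z_i'$ is at most $2^{-t}$. So $\Pr(D\ge t)\le\Pi2^{-t}$, and $\E D\le\log_2\Pi+2$.

The tuple $\mathbf g$ that $c$ uses at $x_n'$ depends only on $z_1,\dots,z_n$, the seed, and the multiset $\{x_1',\dots,x_n'\}$. Thus $z_1',\dots,z_n'$ are exchangeable given $\mathbf g$. We use this twice. First, let $a$ be the probability that a fresh example lies in $g^*\setminus c$. A point of $g^*\setminus c_{\mathbf g}$ lies in some $g^*\setminus g_j$, so
\[
\E a=\frac1n\,\E\bigl|\{i\le n:z_i'\in g^*\setminus c_{\mathbf g}\}\bigr|\le\frac{k(\log_2\Pi+2)}{n}=:\eps_0 .
\]
Second, Lemma~\ref{lem:game} gives $\E\,\psi(n_{c(x_n')},n_{g^*(x_n')})\le0$. Together with Lemma~\ref{lem:basic}(d) and $r(c)\le r(g^*)+a$, this yields
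\[
\E\,\omega(c,g^*)\le\frac1k\,\E\,\omega(g^*,c)\le\frac1k\bigl(\tl(g^*)+\eps_0\bigr).
\]
By Markov's inequality, with probability at least $1/2$ we have $a+\omega(c,g^*)\le\gamma\tl(g^*)+4\eps_0$. This is the desired bound, because $r(c)-r(g^*)\le a$ and, by Lemma~\ref{lem:basic}(c), $b(c)-b(g^*)\le\omega(c,g^*)$. Some repetition succeeds with probability at least $1-\delta$.
\end{proof}

\subsection{The Inequality Behind the Factor}

In the application of the next lemma, $\nu_j$ is the probability that the $j$-th set is the one to compete with. That set has size $s_j$, its recall is roughly $y_j$, and its value of $b$ is roughly $p_j$. The left-hand side bounds the loss of predicting the $i$-th set.

\begin{lemma}\label{lem:key}
Let $\nu$ be a probability vector on a finite index set, and let $s_j>0$, $p_j\ge0$ and $y_j\in[0,1]$. Then some index $i$ satisfies
\[
2-y_i-\frac1{s_i}\sum_j\nu_js_j(y_i-p_j)_+\le\as\sum_j\nu_j(1-y_j+p_j).
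\]
\end{lemma}
\begin{proof}
Write $\alpha=\as$, and note that $\alpha>2$ and $\alpha+1=2\sqrt2(\alpha-1)$. Let $Y=\max_jy_j$. The claim is trivial if $Y=0$, so assume $Y>0$. Let $Q(f)=\sum_j\nu_js_j(f-p_j)_+$, and fix any $V>\max_i\bigl(y_i+Q(y_i)/s_i\bigr)$. It suffices to prove
\begin{equation}\label{eq:goal}
\alpha\sum_j\nu_j(y_j-p_j)\le V+\alpha-2 .
\end{equation}
Choose $\zeta>0$ so small that the function $\sigma(f)=(Q(f)+\zeta)/(V-f)$ on $[0,Y]$ satisfies $\sigma(y_j)\le s_j$ for all $j$. This function is positive and continuous. It is also strictly convex: $Q(f)/(V-f)$ is a product of nonnegative nondecreasing convex functions, and $\zeta/(V-f)$ is strictly convex.

\emph{Step 1: cutting $[0,Y]$ into blocks.} For $t\in[0,Y]$, let $F(t)$ maximize $(f-t)/\sigma(f)$ over $f\in[0,Y]$. If $t<Y$, the maximum $M$ is positive and $F(t)>t$. The maximizer is unique, since it is a zero of the nonnegative strictly convex function $M\sigma(f)-(f-t)$. If $t=Y$, the unique maximizer is $Y$. Uniqueness and compactness imply that $F$ is continuous. Set $F(t)=Y$ for $t>Y$.

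For $c\in(0,Y]$, define $f_0=0$ and, for $i\ge1$,
\[
f_i=F(f_{i-1}+c),\qquad\Delta_i=f_i-f_{i-1},\qquad z_i=\alpha\Bigl(1-\frac{c}{\max(\Delta_i,c)}\Bigr).
\]
Let $k$ be the number of $i\ge1$ with $f_{i-1}+c<Y$. Then $\Delta_i>c$ for $i\le k$, and $z_i=0$ for $i>k$. In particular $k\le1/c$, so $\sum_iz_i$ is a locally finite sum of continuous functions of $c$. It is $0$ at $c=Y$. As $c\to0$, we have $\Delta_1\to F(0)>0$ and so $z_1\to\alpha>1$. Hence we can fix $c$ with $\sum_{i=1}^kz_i=1$.

\emph{Step 2: covering an interval by blocks.} We claim that, for all $y\in[0,Y]$ and $p\ge0$,
\begin{equation}\label{eq:cover}
\alpha(y-c-p)\le\sum_{i=1}^kz_i\,\frac{\sigma(y)}{\sigma(f_i)}\,(f_i-p)_+ .
\end{equation}
Put $u=y-c$, so that $u\le f_k$. We may assume $p<u$. The choice of $f_i$ gives $\sigma(y)/\sigma(f_i)\ge(u-f_{i-1})_+/(\Delta_i-c)$. Since $z_i=\alpha(\Delta_i-c)/\Delta_i$, the $i$-th term of \eqref{eq:cover} is at least $\alpha(u-f_{i-1})_+(f_i-p)_+/\Delta_i$. If $[p,u]\cap[f_{i-1},f_i]$ is a nonempty interval $[p',u']$, then
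\[
(u-f_{i-1})(f_i-p)\ge(u'-f_{i-1})(f_i-p')=\Delta_i(u'-p')+(p'-f_{i-1})(f_i-u')\ge\Delta_i(u'-p').
\]
The lengths $u'-p'$ add up to $u-p$, which proves \eqref{eq:cover}. Apply it to $(y_j,p_j)$, use $\sigma(y_j)\le s_j$, and average over $j$. Since $Q(f)/\sigma(f)\le V-f$, we obtain
\[
\alpha\sum_j\nu_j(y_j-p_j)\le\alpha c+V-\sum_{i=1}^kz_if_i .
\]
So \eqref{eq:goal} follows once we show that $\alpha-2+\sum_iz_if_i\ge\alpha c$.

\emph{Step 3: merging blocks.} Let $t_i=z_i+\dots+z_k$. Using $\sum_{i\le k}\Delta_i\le1$ and $\Delta_i=\alpha c/(\alpha-z_i)$,
\[
\alpha-2+\sum_{i=1}^kz_if_i\ge\sum_{i=1}^k\Delta_i(\alpha-2+t_i)=\alpha c\sum_{i=1}^k\frac{\alpha-2+t_i}{\alpha-z_i}.
\]
We show that the last sum is at least $1$. Let $\phi(t)=(\alpha-2+t)/(\alpha-t)$. The $k$-th term equals $\phi(t_k)$, and $\phi(t_1)=\phi(1)=1$. By telescoping, it suffices to prove that
\[
\frac{\alpha-2+t}{\alpha-z}+\phi(t-z)\ge\phi(t)\qquad\text{for }0<z\le t\le1 .
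\]
Write $z=\theta t$ and divide by $\phi(t)$. The inequality becomes
\[
\frac{\alpha-t}{\alpha-\theta t}+\Bigl(1-\frac{\theta t}{\alpha-2+t}\Bigr)\cdot\frac{\alpha-t}{\alpha-(1-\theta)t}\ge1 .
\]
For fixed $\theta\in(0,1]$, the first term and both factors of the second are nonnegative and nonincreasing in $t$. So we may take $t=1$. After clearing denominators, what remains is
\[
2\theta^2-(\alpha+1)\theta+(\alpha-1)^2\ge0 .
\]
Because $\alpha+1=2\sqrt2(\alpha-1)$, the left-hand side equals $\bigl(\sqrt2\,\theta-(\alpha-1)\bigr)^2$.
\end{proof}

\subsection{Multiplicative Weights Method on Light Inputs}

We use the following form of the minimax theorem~\cite{Fan53}. Consider a family of continuous convex functions on a compact convex subset of a Euclidean space. If every finite convex combination of them is nonpositive somewhere, then there is a point at which all of them are nonpositive.

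\begin{lemma}\label{lem:round}
Let $G_1,\dots,G_N$ be finite label sets, let $\lambda$ be a positive probability vector on $[N]$, and let $\beta>0$. There are a distribution $\rho$ on $[N]$ and functions $u_j:\cY\to[\beta,\infty)$, with $\sum_j\lambda_ju_j(v)\le1+\beta$ for all $v$, such that for every $j$ and every nonempty finite $T$,
\begin{equation}\label{eq:round}
\E_{i\sim\rho}\,\ell(G_i,T)\le\as(1+\gamma)^2\,\tl(G_j,T)+\frac{51}{\gamma}\Bigl(1-\E_{v\sim\Unif(T)}\,u_j(v)^{-1/2}\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
Restrict the $u_j$ to be constant on each of the finitely many cells of the Venn diagram of $G_1,\dots,G_N$. The feasible pairs $(\rho,u)$ then form a compact convex set, on which the left-hand side of \eqref{eq:round} minus the right-hand side is continuous and convex. So it suffices to satisfy \eqref{eq:round} on average over a given finitely supported distribution of $(j,T)$.

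Let $\nu$ be the law of $j$. Below, sums over indices run over its support. Let $\mu_j$ be the conditional law, given $j$, of the cell of $v\sim\Unif(T)$. Writing $v$ also for a cell, put
\[
\mu=\sum_j\nu_j\mu_j,\qquad h_j=1-\sum_v\sqrt{\mu_j(v)\mu(v)},\qquad h=\sum_j\nu_jh_j .
\]
Choose $u_j(v)=\beta+\nu_j\mu_j(v)/(\lambda_j\mu(v))$, reading the fraction as $0$ if $\nu_j=0$ or $\mu(v)=0$. This choice is feasible, and by Cauchy--Schwarz,
\begin{equation}\label{eq:info}
\E\,u_j(v)^{-1/2}\le\sum_j\sqrt{\lambda_j\nu_j}\,(1-h_j)\le\Bigl(\sum_j\nu_j(1-h_j)^2\Bigr)^{1/2}\le\sqrt{1-h}\le1-\frac h2 .
\end{equation}

It remains to choose $\rho$. For every union of cells $B$, the triangle inequality in $\ell_2$ gives $|\sqrt{\mu_j(B)}-\sqrt{\mu(B)}|\le\sqrt{2h_j}$. Therefore
\begin{equation}\label{eq:change}
\mu_j(B)\le(1+\gamma)\mu(B)+4h_j/\gamma\qquad\text{and}\qquad\mu(B)\le(1+\gamma)\mu_j(B)+4h_j/\gamma .
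\end{equation}
Apply Lemma~\ref{lem:key} with
\[
s_j=n_{G_j},\qquad y_j=\bigl(1-(1+\gamma)\mu(\cY\setminus G_j)\bigr)_+,\qquad p_j=\E[b(G_j,T)\mid j]+4h_j/\gamma,
\]
and let $\rho$ be the point mass at the index $i$ that it provides. We have $\E R(G_i,T)=\mu(G_i)\ge y_i$. By \eqref{eq:change}, $\mu_j(G_i)\ge y_i-4h_j/\gamma$. So Lemma~\ref{lem:basic}(a) and nonnegativity give
\[
\E\bigl[R(G_i,T)|T|/s_i\bigm|j\bigr]\ge(s_j/s_i)(y_i-p_j)_+ .
\]
Again by \eqref{eq:change}, $1-y_j\le(1+\gamma)^2\,\E[r(G_j,T)\mid j]+8h_j/\gamma$. Lemmas~\ref{lem:basic}(b) and~\ref{lem:key} now yield
\[
\E\,\ell(G_i,T)\le\as\sum_j\nu_j(1-y_j+p_j)\le\as(1+\gamma)^2\,\E\,\tl(G_j,T)+12\as h/\gamma .
\]
Together with \eqref{eq:info} and $24\as<51$, this is \eqref{eq:round} on average.
\end{proof}

\begin{framed}
\noindent\textbf{Algorithm (light inputs):} Give each of the candidates $c_1,\dots,c_N$ weight $1$. For $t=1,\dots,m$:
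\begin{enumerate}
\item For each $x\in W$, apply Lemma~\ref{lem:round} to $c_1(x),\dots,c_N(x)$, the normalized weights, and $\beta=1/m$. Call the result $\rho^t_x$ and $u^t_j(x,\cdot)$. For $x\notin W$, set $u^t_j(x,\cdot)=1$.
\item Draw $(x_t,v_t)$, and multiply the weight of each $c_j$ by $u^t_j(x_t,v_t)$.
\end{enumerate}
Finally, independently for each $x\in W$, draw $i\sim\frac1m\sum_t\rho^t_x$ and set $g(x)=c_i(x)$.
\end{framed}

\begin{proof}[Proof of Lemma~\ref{lem:light}]
Let $c^*=c_j$, let $X_t=u^t_j(x_t,v_t)^{-1/2}$, and let $\bar X_t$ be its conditional expectation given the earlier examples. The total weight grows by a factor of at most $1+1/m$ per round. So the final weight of $c_j$ is at most $eN$, that is, $\prod_tX_t\ge(eN)^{-1/2}$. The product $\prod_t(X_t/\bar X_t)$ has mean $1$, so with probability at least $1-\delta$ it is at most $1/\delta$. On this event,
\[
\sum_t(1-\bar X_t)\le-\sum_t\ln\bar X_t\le\tfrac12\ln(eN)+\ln(1/\delta).
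\]
Take $T=\gt(x)$ in \eqref{eq:round}, integrate over $x\in W$, and average over $t$. This bounds the mean of $\ell_W(g)$ over the final draws by
\[
\as(1+\gamma)^2\,\tl_W(c^*)+\frac{51}{\gamma m}\sum_t(1-\bar X_t).
\]
Given the examples, $\ell_W(g)$ is a sum of independent terms in $[0,2\tau]$, so \eqref{eq:chernoff} completes the proof.
\end{proof}

\subsection{Weighted Recall Method on Heavy Inputs}

At an input $x\in W$, write $\hat R(A)$ for the estimated recall of a set $A\in\{c(x):c\in\cC\}$, and call $A$ \emph{visible} if $\hat R(A)\ge\kappa$. Let $W'\subseteq W$ consist of the inputs that have a visible set.

\begin{framed}
\noindent\textbf{Algorithm (heavy inputs):}
\begin{enumerate}
\item At each $x\in W'$, let $B$ be a visible set that maximizes $\hat R(A)/\sqrt{n_A}$, and let $M$ be the maximum. Put $w_A=1/(M\sqrt{n_A})$. Call a visible set \emph{admissible} if $w_A\hat R(A)\ge1-2\kappa$. Let $c'(x)=c(x)$ if this set is admissible, and $c'(x)=B$ otherwise.
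\item Define $\mathrm{score}_c(x,v)=w_{c'(x)}\ind{v\in c'(x)}$ for $x\in W'$, and $0$ elsewhere. Let $\hat c\in\cC$ maximize the average score on $m$ examples.
\item Set $g=\hat c'$ on $W'$ and $g=\hat c$ elsewhere.
\end{enumerate}
\end{framed}

\begin{proof}[Proof of Lemma~\ref{lem:heavy}]
A set that is not visible has $\tl\ge1-2\kappa$. So at each input of $W\setminus W'$, every prediction has loss at most $2\le\as\tl(c^*(x))$.

Fix $x\in W'$ and let $T=\gt(x)$. Put $\varphi_A=w_AR(A)$, $\theta=M\sqrt{|T|}$, and
\[
L_A=1-R(A)\sqrt{|T|/n_A}=1-\theta\varphi_A\in[0,1].
\]
Lemma~\ref{lem:basic}(b), the AM--GM inequality, and $\sqrt{|T|/n_A}\ge1-b(A)$ give
\begin{equation}\label{eq:L}
r(A)\le\ell(A)\le2L_A\le2\tl(A).
\end{equation}
For visible $A$ we have $w_A\le1/\kappa$ and $|R(A)/\hat R(A)-1|\le\kappa$. Thus admissible sets, which include $B$, have $\varphi_A\in[1-3\kappa,1+\kappa]$. Visible sets that are not admissible have $\varphi_A\le1-\kappa\le\varphi_B$, and hence $L_B\le L_A$. For sets that are not visible, $L_B\le1\le\tl(A)/(1-2\kappa)$. In all cases,
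\begin{equation}\label{eq:clip}
L_{c'(x)}\le\tl(c(x))/(1-2\kappa).
\end{equation}

Now let $A,G$ be admissible. We have $L_A-L_G=\theta(\varphi_G-\varphi_A)$, $|\varphi_G-\varphi_A|\le4\kappa$, and $|1-\theta|\le L_G+3\kappa\theta$. Therefore
\[
\bigl|(\varphi_G-\varphi_A)-(L_A-L_G)\bigr|=|1-\theta|\,|\varphi_G-\varphi_A|\le4\kappa L_G+3\kappa|L_A-L_G|\le7\kappa(L_A+L_G).
\]
In particular, $|\varphi_G-\varphi_A|\le2(L_A+L_G)$. For $v\sim\Unif(T)$, \eqref{eq:L} gives $\E|w_A\ind{v\in A}-\varphi_A|=2\varphi_Ar(A)\le5L_A$, and the same holds for $G$. Hence
\[
\E\bigl|w_G\ind{v\in G}-w_A\ind{v\in A}\bigr|\le7(L_A+L_G).
\]

Let $\Lambda(c)=\E_x[\ind{x\in W'}L_{c'(x)}]$, $\Sigma_c=\Lambda(c)+\Lambda(c^*)$, and $X_c=\mathrm{score}_{c^*}-\mathrm{score}_c$. Integrating the last two displays over $x$ gives
\[
\E X_c\ge\Lambda(c)-\Lambda(c^*)-7\kappa\Sigma_c,\qquad|X_c|\le1/\kappa,\qquad\E X_c^2\le7\Sigma_c/\kappa .
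\]
By Bernstein's inequality and a union bound, with probability at least $1-\delta$, every $\E X_c$ exceeds its empirical mean by at most $\kappa\Sigma_c+O(\ln(N/\delta)/m)$. The empirical mean of $X_{\hat c}$ is nonpositive, so
\[
(1-8\kappa)\Lambda(\hat c)\le(1+8\kappa)\Lambda(c^*)+O(\ln(N/\delta)/m).
\]
By \eqref{eq:L} and \eqref{eq:clip}, $\ell_{W'}(g)\le2\Lambda(\hat c)$ and $\Lambda(c^*)\le\tl_{W'}(c^*)/(1-2\kappa)$. The lemma follows because $\frac{2(1+8\kappa)}{(1-8\kappa)(1-2\kappa)}<2.04<\as$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:factor} and~\ref{thm:samples}}

Both lower bounds come from one construction. Let $m\ge1$ be the sample size.

\paragraph{Construction of the class}
Let $N=2^d$. The inputs are a point $x_0$ and the \emph{hard} inputs $(\sigma,i)\in\{1,2\}^N\times\mathbb N$. For each integer $M\ge2$, take label sets $C$ and $Z$ of sizes $M$ and $M^4$. For each $j\in[N]$, $S\subseteq\{1,2\}^N\times[M]$ and $a\in[M]$, take also a set $B_{j,S,a}$ of $M^2$ \emph{private} labels. All these sets, over all $M$, are pairwise disjoint. Let $g_{j,S,a}(x_0)=C$ and, for $x=(\sigma,i)$,
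\[
g_{j,S,a}(x)=\begin{cases}
C&\text{if }\sigma_j=1,\ x\notin S,\\
C\cup B_{j,S,a}&\text{if }\sigma_j=1,\ x\in S,\\
C\cup Z&\text{if }\sigma_j=2 .
\end{cases}
\]
The class consists of these hypotheses for all $M$. Suppose it shatters a set of $k\ge2$ points. Some hypothesis contains them all, so their labels belong to one value of $M$. Each point lies in at least two hypotheses, so none has a private label. On such points the class has at most $N+1$ traces. Hence $k\le d$, and the VC dimension is at most $d$.

\paragraph{Construction of $\gt$ and $\cD$}
Set
\[
f=2-\sqrt2,\qquad\lambda_1=2\sqrt2-2,\qquad\lambda_2=3-2\sqrt2,\qquad\ell_0=16-11\sqrt2\in(0.44,\,0.45).
\]
Direct computation gives $\lambda_1+\lambda_2=1$ and
\begin{equation}\label{eq:numbers}
\lambda_1(1-f)+\lambda_2f=\ell_0,\qquad 2\lambda_1f+\lambda_2f=1+\lambda_2(1-f)=2-\as\ell_0 .
\end{equation}
The instance has parameters $\theta\in[0,1]$ and $w\in(0,1]$, a law for $\sigma$, and a law for a hidden index $J\in[N]$. We choose them later. Let $f_1=f+\theta(1-f)$ and $f_2=(1-\theta)f$. The distribution $\cD$ returns $x_0$ with probability $1-w$. Otherwise it returns $(\sigma,i)$, with $i$ independent of $\sigma$ and uniform in $[M]$.

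Draw $J$ and, independently, a uniform $a\in[M]$. Then, independently for each $x=(\sigma,i)$ with $i\le M$, put $x$ in $S$ with probability $1-f_{\sigma_J}$, draw a uniform $u_x\in C$, and draw a uniform subset $Z_x\subseteq Z$ of size $M^3$. The target at such an $x$ is given by the table
\[
\begin{array}{c|cc}
&x\notin S&x\in S\\\hline
\sigma_J=1&C&B_{J,S,a}\cup Z_x\\
\sigma_J=2&\{u_x\}&Z
\end{array}
\]
and it is $C$ on all other inputs. The loss of $g_{J,S,a}$ is $0$ and $1$ in the first row, and at most $1$ and $1/M$ in the second. So by \eqref{eq:numbers},
\begin{equation}\label{eq:comp}
\E\,\ell(g_{J,S,a})\le w(1-\theta)\ell_0+1/M,
\end{equation}
provided that $\Pr(\sigma_J=1)=\lambda_1$. This will hold in both applications.

\paragraph{Analysis}
Fix an algorithm. Let $x=(\sigma,i)$ be an independent hard test input, and let $A=\go(x)$. For nonempty $A$ and $E\in\{C,Z\}$, put $\pi_E=|A\cap E|/|A|$ and $\rho_E=|A\cap E|/|E|$, and define
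\[
U_1(A)=f_1(\pi_C+\rho_C)+(1-f_1)\rho_Z,\qquad U_2(A)=f_2\rho_C+(1-f_2)(\pi_Z+\rho_Z).
\]
Let $U_1(\emptyset)=U_2(\emptyset)=1$. All these values lie in $[0,2]$.

We change the experiment twice. First, whenever a training input $x'$ has target $B_{J,S,a}\cup Z_{x'}$, we draw its label from $Z_{x'}$ alone. This changes the joint law by at most $m/M$ in total variation, and makes $a$ independent of all the other random choices. Except with probability $m/M$, the input $x$ is not in the training set. In that case the random choices at $x$ are independent of the training set given $J$. Conditioned on $J$, $x$, the training set and $A$, the expected sum of the precision and the recall of $A$ is then at most $U_{\sigma_J}(A)+3/M$. For the targets $C$ and $Z$ the corresponding terms of $U_1,U_2$ are exact, and the case $A=\emptyset$ is immediate. The remaining cases are as follows.
\begin{itemize}
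\item For the target $B_{J,S,a}\cup Z_x$, each label belongs to it with probability at most $1/M$, so the expected precision is at most $1/M$. The expected recall is at most $\rho_Z+1/M$.
\item For the target $\{u_x\}$, the expected precision is at most $1/M$ and the expected recall is $\rho_C$.
\end{itemize}

Second, the hard training inputs are distinct except with probability $m^2/M$. So, in bounding $\E\,U_{\sigma_J}(A)$, we may pay $O(m^2/M)$ and pass to the following \emph{ideal} experiment. Given $J$, the examples are IID. The label of a hard input $(\sigma',i')$ is uniform in $C$ with probability $f_{\sigma'_J}$, and uniform in $Z$ otherwise. In this experiment let
\[
\beta=\E\,\bigl|\Pr(\sigma_J=1\mid\text{training set},x)-\lambda_1\bigr| ,
\]
so that $\E\,U_{\sigma_J}(A)\le\E[\lambda_1U_1(A)+\lambda_2U_2(A)]+2\beta$.

If $1\le|A|\le M^2$, then $\rho_Z\le1/M$. As $\pi_C+\pi_Z\le1$ and $\lambda_1f_1\ge\lambda_2$, we get
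\[
\lambda_1U_1(A)+\lambda_2U_2(A)\le2\lambda_1f_1+\lambda_2f_2+1/M .
\]
If $|A|>M^2$, then $\pi_C\le1/M$. In this case, and also for $A=\emptyset$,
\[
\lambda_1U_1(A)+\lambda_2U_2(A)\le1+\lambda_2(1-f_2)+1/M .
\]
Apart from the term $1/M$, both bounds are affine in $\theta$. They equal $2-\as\ell_0$ at $\theta=0$, by \eqref{eq:numbers}, and are below $5/3$ at $\theta=1$. Consequently
\[
\E\,\ell(\go)\ge w\bigl((1-\theta)\as\ell_0+\theta/3-2\beta\bigr)-O(m^2/M).
\]
Combining this with \eqref{eq:comp}, for every $\alpha\in[0,4]$,
\begin{equation}\label{eq:lower}
2\,\E\bigl[\ls(\go)-\alpha\cdot\opt\bigr]\ge w\Bigl((\as-\alpha)(1-\theta)\ell_0+\frac\theta3-2\beta\Bigr)-O(m^2/M).
\end{equation}
The expectation includes the random target, so some fixed target satisfies the same bound.

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
Take $d=1$, $\theta=0$ and $w=1$. Let $\sigma=(1,2)$ always, and let $J$ have law $(\lambda_1,\lambda_2)$. Since $f_1=f_2$, the ideal training set is independent of $J$, and $\beta=0$. As $\ell_0/2>1/5$, the theorem follows from \eqref{eq:lower} for large $M$.
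\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
Let $J$ be uniform, and let the coordinates of $\sigma$ be IID with law $(\lambda_1,\lambda_2)$. Take $\theta=\min(1,3\eta+60\eps)$ and $w=60\eps/\theta\le1$. Then $w\theta^2\le3600\,\eps(\eps+\eta)$, so $mw\theta^2\le d/5$.

We bound $\beta$ by a standard second-moment argument. Let $q$ be the posterior of $J$ given the ideal training set. Over the test input, $\sum_jq_j\ind{\sigma_j=1}$ has mean $\lambda_1$ and variance at most $\|q\|_2^2/4$. Hence $2\beta\le\E\|q\|_2$. Let $P_0$ be the law of the ideal training set with $f$ in place of $f_1$ and $f_2$. Let $L_j$ be the density, with respect to $P_0$, of its law given $J=j$. Since $|f_1-f|$ and $|f_2-f|$ are at most $\theta f$, and $f/(1-f)=\sqrt2$,
\[
\E_{P_0}L_j^2\le\bigl(1+\sqrt2\,w\theta^2\bigr)^m\le e^{\sqrt2\,d/5}\le2^{d/2}.
\]
The training set has density $\frac1N\sum_jL_j$, and $q_j=L_j/\sum_{j'}L_{j'}$. Therefore
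\[
2\beta\le\E\|q\|_2=\frac1N\,\E_{P_0}\Bigl(\sum_jL_j^2\Bigr)^{1/2}\le\sqrt{2^{d/2}/N}=2^{-d/4}\le\eps .
\]
Now take $\alpha=\as+\eta$. Either $\theta=1$ or $\eta\le\theta/3$, so $\eta(1-\theta)\ell_0\le\theta/6$. The right-hand side of \eqref{eq:lower} is thus at least $w\theta/6-\eps-O(m^2/M)=9\eps-O(m^2/M)$, which exceeds $8\eps$ for large $M$.
\end{proof}

\subsection{Algorithm and Proofs for Finite Classes and the Pareto Loss}

Let $\hat r(g)$ be the fraction of the $m$ examples that $g$ does not contain, and let $\hat\omega$ be the version of $\omega$ averaged over the training inputs. Put $\rho=1+\gamma$.

\begin{framed}
\noindent\textbf{Algorithm (finite classes):} Return a member of $\cH$ that minimizes
\[
\Psi(g)=2\hat r(g)+\max_{g'\in\cH}\bigl(\hat\omega(g,g')-\rho^2\hat r(g')\bigr).
\]
\end{framed}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
With probability at least $1-\delta$, all the averages $\hat r(g)$ and $\hat\omega(g,g')$ satisfy \eqref{eq:chernoff} with $\xi=O(\ln(|\cH|/\delta)/(\gamma m))$. Fix $g^*\in\cH$. By Lemma~\ref{lem:basic}(d), every $g'\in\cH$ satisfies $\hat\omega(g^*,g')\le\rho\,b(g^*)+\rho^2\hat r(g')+O(\xi)$. So
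\[
\Psi(\go)\le\Psi(g^*)\le\rho\bigl(2r(g^*)+b(g^*)\bigr)+O(\xi).
\]
By Lemma~\ref{lem:basic}(b) and (c),
\begin{align}
\ell(\go)&\le2r(\go)+\omega(\go,g^*)+b(g^*)\notag\\
&\le\rho\bigl(\Psi(\go)+\rho^2\hat r(g^*)\bigr)+b(g^*)+O(\xi)\notag\\
&\le\rho^4\bigl(3r(g^*)+2b(g^*)\bigr)+O(\xi).\label{eq:finite}
\end{align}
Since $r+b\le\ell$, taking $\gamma=(\eps+\eta)/40$ proves (i).

For (ii), let $\gamma$ be a small constant multiple of $\eps$. Recall that $b(g)\le\lp(g)$. With $\widetilde O(d/\eps^2)$ examples, Lemma~\ref{lem:candidates} gives a class $\cC$ with $\ln|\cC|=\widetilde O(d)$ that contains some $c^*$ with $r(c^*)\le r+3\gamma$ and $b(c^*)\le p+3\gamma$. Estimate the recall loss of every candidate to within $\gamma$, and discard those whose estimate exceeds $r+4\gamma$. Then $c^*$ survives, and every survivor has recall loss at most $r+5\gamma$. Run the algorithm above on the survivors with fresh examples. By \eqref{eq:finite}, the precision loss of its output is at most $2p+3r+O(\gamma)$. Giving each of the three steps failure probability $\delta/3$ completes the proof.
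\end{proof}

\section{Discussion}

For classes of finite VC dimension, Theorems~\ref{thm:main}--\ref{thm:samples} describe three regimes in the worst case. Below $\as$, no sample size suffices. At $\as$, the sample size is of order $d/\eps^2$, and at any fixed larger factor it is at most of order $d/\eps$, up to logarithms. We do not know whether the logarithmic factors in Theorem~\ref{thm:main} are needed, or what the exact rate at $\as$ is when $d$ is much smaller than $\log(1/\eps)$.

Two limits of these results should be stated. First, $\as$ is optimal for guarantees in terms of the VC dimension. The proof of Theorem~\ref{thm:factor} uses subclasses whose log-size exceeds the sample size, so it does not rule out smaller factors for finite classes when the sample may grow with $\log|\cH|$. Second, we prove that finite VC dimension is sufficient, and we do not characterize the learnable classes. Our algorithms are also purely information-theoretic. It would be interesting to know which factors can be achieved efficiently for concrete classes such as linear scores.

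\end{document}
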